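# Long-time stability of generalized Caputo fractional differential quasi-variational inequalities under an angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study autonomous generalized Caputo fractional differential quasi-variational inequalities of order $\alpha\in(0,1)$ in Hilbert spaces. A moving constraint can make the reduced vector field $\Phi$ non-dissipative, and we ask how much of this the memory tolerates. Suppose that $\Phi$ is bi-Lipschitz and satisfies $\langle\Delta\Phi,\Delta x\rangle\le\kappa\|\Delta\Phi\|\|\Delta x\|$ on a set $O$ containing an equilibrium. We find an explicit $\kappa_\alpha>0$ such that all bounded solutions in $O$ converge, for every such $\Phi$ and $O$, if and only if $\kappa\le\kappa_\alpha$. In that range we prove Mittag-Leffler decay and Ulam–Hyers type estimates on the half-line. When $O$ is the whole space, boundedness is automatic. We do not determine the optimal constant in that case, but we show that it is below Matignon's linear value $\cos(\pi\alpha/2)$ at every order, by a factor that becomes unbounded as $\alpha\to1$.

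**Keywords:** Generalized Caputo fractional differential equation; quasi-variational inequality; Mittag-Leffler stability; Matignon sector

**2010 Mathematics Subject Classification:** 34D20; 26A33; 49J40

## 1 Introduction

Differential variational inequalities, studied systematically by Pang and Stewart [1], couple an evolution equation with a variational inequality. In the quasi-variational version the constraint set $K(u)$ depends on the unknown; see, for example, [2]. Du, Lu, Jiang and Xie [3] treated such systems with a Caputo–Katugampola derivative and studied uniqueness and Ulam type stability on an interval $[0,T]$. They use a smallness condition that fails for large $T$, and their constants grow with $T$. The motion of the constraint is controlled, as in [4, 5], by
$$\|P_{K(u)}z-P_{K(v)}z\|\le\tau\|u-v\|\quad\text{for all }u,v,z.\tag{1.1}$$

Condition (1.1) has a geometric meaning: the map $u\mapsto N_{K(u)}(u)$ is monotone up to the angle $\arcsin\tau$ (Lemma 4). For a natural class of dissipative data, the vector field $\Phi$ obtained by eliminating $u$ then satisfies
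$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\le\kappa\,\|\Phi(x)-\Phi(x')\|\,\|x-x'\|\tag{1.2}$$
with $\kappa=\tau$ (Theorem 5). For ordinary differential equations, (1.2) with any $\kappa>0$ allows expanding spirals. This suggests our question: *for a given fractional order, what is the largest $\kappa$ for which (1.2) still forces stability on the half-line?*

For invertible matrices, Matignon's theorem [6] gives the answer $\kappa<\cos(\pi\alpha/2)$. Linearization extends this to a neighbourhood of an equilibrium [7, 8]. The global nonlinear results known to us use accretivity, which is the case $\kappa=0$ [9, 10], or a convex Lyapunov function [11]. The small angle theorem of [12] does not reach $\kappa>0$, because the singular angle of a fractional derivative on $L^2$ is $\pi/2$ at every order.

The nonlinear answer differs from the linear one. Put
$$\kappa_\alpha=\cos\frac{\pi\alpha}{2}\max_{\alpha<s<2-\alpha}\frac{c(s)}{\sqrt{c(s-\alpha)c(s+\alpha)}},\qquad c(s)=\frac{\pi}{2\Gamma(1+s)\sin(\pi s/2)}.\tag{1.3}$$
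Our contribution has two parts. Both concern autonomous bi-Lipschitz fields, with no restriction on the ratio of the two Lipschitz bounds.

First, let (1.2) hold on an arbitrary set containing an equilibrium. Then $\kappa\le\kappa_\alpha$ is the exact condition that guarantees convergence of the bounded solutions in that set (Theorems 1 and 3). As $\alpha\to1$, $\kappa_\alpha$ has order $(1-\alpha)^2$, whereas Matignon's value has order $1-\alpha$.

Second, let (1.2) hold on the whole space. Then $\kappa\le\kappa_\alpha$ gives global stability (Theorem 2). Matignon's value fails at every order, already in $\mathbb R^7$, and in higher dimensions it fails by an unbounded factor as $\alpha\to1$ (Theorem 4). The exact constant for this smaller class is left open.

Comparing a trajectory with its time shifts is the idea behind Zames–Falb multipliers [13]. Here we also rescale the two sides of (1.2) by a power of the shift. Our continuation argument follows [14]. The use of periodic orbits in high dimension to prove a multiplier test exact appears, for slope-restricted nonlinearities, in [15].

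Section 2 contains definitions and lemmas. The theorems are proved in Section 3, and Section 4 gives an example.

## 2 Preliminaries

Let $0<\alpha<1$, $\rho>0$ and $\lambda_\alpha=\cos(\pi\alpha/2)$, and let $H_1,H_2$ be real Hilbert spaces. We regard $\mathbb C^N$ as a real Euclidean space. The projection onto a closed convex set $E$ is $P_E$, and its normal cone is $N_E$. The symbol $\Delta$ denotes the difference of a quantity at two points, and $\asymp$ means equality up to positive constant factors. Measurable means strongly measurable. We consider, for $t\ge0$,
$$\begin{cases}{}^CD^{\alpha,\rho}_{0^+}x(t)=f(x(t),u(t)),\\ u(t)\in K(u(t)),\quad\langle g(x(t),u(t)),v-u(t)\rangle\ge0\quad\forall v\in K(u(t)),\\ x(0)=x_0,\end{cases}\tag{2.1}$$
where $f:H_1\times H_2\to H_1$, $g:H_1\times H_2\to H_2$ and $K:H_2\rightrightarrows H_2$.

**Definition 1** The Katugampola integral is
$$I^{\alpha,\rho}q(t)=\frac{\rho^{1-\alpha}}{\Gamma(\alpha)}\int_0^ts^{\rho-1}(t^\rho-s^\rho)^{\alpha-1}q(s)\,ds.$$
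Let $h$ be bounded and measurable. A continuous $y:[0,\infty)\to H_1$ is a *solution with defect $h$* if $y=y(0)+I^{\alpha,\rho}(f(y,u)+h)$, where $(y(t),u(t))$ satisfies the second line of (2.1) for every $t$. Solutions of (2.1) have $h=0$ and $y(0)=x_0$.

**Definition 2** Put $\omega(t)=1+t^\rho/\rho$. A solution $y$ with defect $h$ *satisfies the stability estimate at $x_*$ with constant $C$* if
$$\|y(t)-x_*\|\le C\big(\|y(0)-x_*\|\,\omega(t)^{-\alpha}+\varepsilon\,\omega(t)^{-\gamma}\big),\qquad t\ge0,\tag{2.2}$$
whenever $\varepsilon>0$, $0\le\gamma\le\alpha$ and $\|h\|\le\varepsilon\omega^{-\gamma}$.

For $h=0$ this is Mittag-Leffler decay. For $\gamma=0$ and $\gamma>0$ it is an Ulam–Hyers and an Ulam–Hyers–Rassias type bound on the distance to $x_*$.

**Remark 1** The substitution $t\mapsto t^\rho/\rho$ turns $I^{\alpha,\rho}$ into the Riemann–Liouville integral $I^\alpha$ and $\omega$ into $1+t$. We therefore take $\rho=1$ in all proofs.

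**Lemma 1** ([16, 17]) Let $k(t)=-\frac{d}{dt}E_\alpha(-t^\alpha)$ for $t>0$ and $k(t)=0$ for $t\le0$. Then $\int k=1$, $\hat k(\xi)=(1+(i\xi)^\alpha)^{-1}$, and for $t>0$
$$k(t)\asymp\min(t^{\alpha-1},t^{-1-\alpha}),\qquad E_\alpha(-t^\alpha)\asymp(1+t)^{-\alpha}.$$
For locally bounded measurable $q$ on $[0,\infty)$, the equation $y=y_0+I^\alpha(q-y)$ is equivalent to $y=E_\alpha(-t^\alpha)y_0+k*q$. For Lipschitz $\Phi$, the equation $y=y_0+I^\alpha(\Phi(y)+q)$ has exactly one continuous solution on $[0,\infty)$.

Put $w(t)=(1+|t|)^{-1-\alpha}$ and $\chi_R(t)=w(t/R)^{1/2}$. Since $|(\log\chi_R)'|\le1/R$,
$$|\chi_R(s+r)/\chi_R(s)-1|\le e^{r/R}-1,\qquad r\ge0.\tag{2.3}$$

**Lemma 2** There is $C=C(\alpha)$ such that:

(i) $(k+w)*(1+|\cdot|)^{-q}\le C(1+|\cdot|)^{-q}$ for $0\le q\le1+\alpha$;

(ii) $\|\chi_R(k*z)-k*(\chi_Rz)\|_2\le CR^{-\alpha/2}\|\chi_Rz\|_2$ for $R\ge1$ and bounded measurable $z:\mathbb R\to H_1$.

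**Proof** (i) We may assume $|t|\ge2$. In the convolution at $t$, the region $|s|\ge|t|/2$ contributes at most $C(1+|t|)^{-q}$, since $k+w\in L^1$. On $|s|<|t|/2$ use $(k+w)(t-s)\le Cw(t)$ and $(1+|s|)^{-q}\le(1+|t|)^{1+\alpha-q}w(s)$.

(ii) By Jensen's inequality, the square of the left side is at most
$$\|\chi_Rz\|_2^2\,\sup_s\int_0^\infty k(r)\,|\chi_R(s+r)/\chi_R(s)-1|^2dr.$$
By (2.3), the range $r\le R$ contributes at most $CR^{-\alpha}$ to the integral. The range $r>R$ contributes at most
$$CR^{-\alpha}\int_1^\infty w(r)\Big(1+\frac{w(s/R+r)}{w(s/R)}\Big)dr\le CR^{-\alpha},$$
by (i). □

**Remark 2** We have $c(s)=\int_0^\infty(1-\cos r)r^{-1-s}dr$ for $0<s<2$. Thus $c$ is strictly log-convex, and $c(s)\asymp1/(s(2-s))$. The maximum in (1.3) is therefore attained. Taking $s=1$ gives the first inequality in
$$\lambda_\alpha^2\sqrt{\Gamma(2+\alpha)\Gamma(2-\alpha)}\le\kappa_\alpha<\lambda_\alpha.\tag{2.4}$$
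Both $s-\alpha$ and $2-s-\alpha$ are less than $2(1-\alpha)$, so $\kappa_\alpha\asymp(1-\alpha)^2$ for $\alpha\ge1/2$.

For a measure $\mu$ on $[0,\infty)$ write $S_\beta(r)=\int(1-\cos r\xi)\,\xi^\beta d\mu(\xi)$. The constant $\kappa_\alpha$ comes from the inequality
$$\lambda_\alpha S_\alpha(r)\le\kappa\sqrt{S_0(r)S_{2\alpha}(r)}\quad\text{for all }r>0.\tag{2.5}$$

**Lemma 3** (i) Let $0\le\kappa\le\kappa_\alpha$ and $\int(1+\xi^{2\alpha})d\mu<\infty$. If (2.5) holds and $S_{2\alpha}\le L^2S_0$ for some $L$, then $\mu((0,\infty))=0$.

(ii) If $\kappa>\kappa_\alpha$, then (2.5) holds for some nonzero finite measure supported on finitely many positive integers.

**Proof** (i) Let $N^{2\alpha}=L^2+1$. From $S_{2\alpha}\le L^2S_0$ we get
$$\int_{\xi>N}(1-\cos r\xi)\,d\mu\le L^2\int_{\xi\le N}(1-\cos r\xi)\,d\mu.$$
Hence $S_0(r)\le C\min(r^2,1)$. Tonelli's theorem gives
$$\int_0^\infty S_\beta(r)r^{-1-\sigma}dr=c(\sigma)\int\xi^{\beta+\sigma}d\mu,\qquad0<\sigma<2.$$
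Let $s$ attain the maximum in (1.3). Taking $\beta=0$ and $\sigma=s+\alpha$ shows that $M=\int\xi^{s+\alpha}d\mu$ is finite. Multiply (2.5) by $r^{-1-s}$, integrate, and apply the Cauchy–Schwarz inequality:
$$\lambda_\alpha c(s)M\le\kappa\Big(\int_0^\infty S_0\,r^{-1-s-\alpha}dr\Big)^{1/2}\Big(\int_0^\infty S_{2\alpha}\,r^{-1-s+\alpha}dr\Big)^{1/2}=\kappa\sqrt{c(s+\alpha)c(s-\alpha)}\,M.$$
Suppose $M>0$. Since $\kappa\le\kappa_\alpha$, equality holds in the Cauchy–Schwarz inequality. So, for some $\ell>0$,
$$S_0(r)=\ell r^{2\alpha}S_{2\alpha}(r)\le\ell L^2r^{2\alpha}S_0(r).$$
Then $S_0$ vanishes near $0$, which forces $\mu((0,\infty))=0$ and contradicts $M>0$. Hence $M=0$.

(ii) *Step 1: a continuous measure.* For $\eta>0$ take $d\mu=\xi^{-1}e^{-\eta(\log\xi)^2/2}d\xi$, and put
$$c_\eta(s)=\int_{\mathbb R}(1-\cos e^y)\,e^{-sy-\eta y^2/2}dy.$$
The substitution $\xi=e^y/r$ gives
$$\frac{S_\alpha(r)}{\sqrt{S_0(r)S_{2\alpha}(r)}}=Q_\eta(s):=\frac{c_\eta(s)}{\sqrt{c_\eta(s-\alpha)c_\eta(s+\alpha)}},\qquad s=-\alpha-\eta\log r.$$
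We claim that $\limsup_{\eta\to0}\sup_sQ_\eta(s)\le\kappa_\alpha/\lambda_\alpha$. Let $\eta_n\to0$ and $s_n\to s\in[-\infty,\infty]$. If $\alpha<s<2-\alpha$, dominated convergence gives the bound. In the remaining cases we show that $Q_{\eta_n}(s_n)\to0$.

Let $\nu_\pm$ be the integrands of $c_{\eta_n}(s_n\pm\alpha)$, normalized to have integral one. Then $Q_{\eta_n}(s_n)=\int\sqrt{\nu_+\nu_-}$, and $\nu_-=e^{2\alpha(y-y_n)}\nu_+$ for some $y_n$. Splitting the integral at $|y-y_n|=W$ gives
$$Q_{\eta_n}(s_n)\le2e^{-\alpha W}+\big(2W\min_\pm\|\nu_\pm\|_\infty\big)^{1/2}.$$
It suffices to prove that $\min_\pm\|\nu_\pm\|_\infty\to0$.

One of the sequences $\sigma_n=s_n\pm\alpha$ has its limit outside $(0,2)$. For that sequence put
$$\Omega(y)=\min(e^{2y},1)\,e^{-\sigma_ny-\eta_ny^2/2}.$$
If the limit is at most $0$, then for large $n$ the maximum of $\Omega$ is at $\bar y=\max(0,-\sigma_n/\eta_n)$, and
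$$\Omega(\bar y+t)\ge\Omega(\bar y)\,e^{-\max(\sigma_n,0)t-\eta_nt^2/2},\qquad t\ge0.$$
If the limit is at least $2$, the maximum is at $\bar y=\min(0,(2-\sigma_n)/\eta_n)$. The same bound then holds for $\Omega(\bar y-t)$, with $\max(2-\sigma_n,0)$ in place of $\max(\sigma_n,0)$.

In both cases $\Omega\ge\Omega(\bar y)/2$ on intervals whose lengths tend to infinity. The function $(1-\cos e^y)/\min(e^{2y},1)$ is at most $2$, and its integrals over unit intervals have a positive lower bound. Hence $c_{\eta_n}(\sigma_n)/\Omega(\bar y)\to\infty$, and the claim follows.

*Step 2: discretization.* Fix $\eta$ with $\lambda_\alpha\sup Q_\eta<\kappa$. For $\beta\in\{0,\alpha,2\alpha\}$ we have $S_\beta(r)\asymp\min(r^2,1)$. Also
$$1-\cos r\xi\le2\min(r^2,1)(1+\xi^2).$$
Restricting $\mu$ to $[1/N,N]$ with $N$ large therefore changes each $S_\beta$ by a uniformly small relative error.

Let $\phi$ be the restricted density, and let $S_\beta$ now refer to it. Put $\mu_P=P^{-1}\sum_j\phi(j/P)\delta_{j/P}$, with associated functions $S^P_\beta$. For each $r_1$, convergence of Riemann sums gives $S^P_\beta/S_\beta\to1$ uniformly on $(0,r_1]$ as $P\to\infty$.

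For $r_1\le r\le\pi P$, the integrals of $\xi^\beta\cos r\xi$ against $\mu_P$ and $\phi\,d\xi$ are $O(1/r_1)$, uniformly in $P$. This follows by summation and integration by parts, since $\xi^\beta\phi$ has bounded variation. Thus $S^P_\beta/S_\beta\to1$ uniformly on $(0,\pi P]$.

The functions $S^P_\beta$ are even and $2\pi P$-periodic, so $\mu_P$ satisfies (2.5) for large $P$. The dilation $\xi\mapsto P\xi$ preserves (2.5) and moves the support to the integers. □

## 3 Main Results

We use the following conditions.

**(A1)** The maps $f$ and $g$ are Lipschitz, and there are $a,L_1,L_2>0$ with
$$\|g(x,u)-g(x',u')\|\le L_1\|x-x'\|+L_2\|u-u'\|,\qquad\langle g(x,u)-g(x,u'),u-u'\rangle\ge a\|u-u'\|^2.$$

**(A2)** The values of $K$ are nonempty, closed and convex, and (1.1) holds with $\tau<a/L_2$.

The bound on $\tau$ is that of [5]. It follows from the condition $\tau+\sqrt{1-a^2/L_2^2}<1$ of [4], a version of which is used in [3]. The solvability assertion in the next lemma is essentially due to [5].

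**Lemma 4** Let (A1) and (A2) hold. If $n_i\in N_{K(v_i)}(u_i)$ for $i=1,2$, then
$$\langle\Delta n,\Delta u\rangle\ge-\tau\|\Delta n\|\|\Delta v\|.\tag{3.1}$$
For each $x$, the quasi-variational inequality in (2.1) has a unique solution $U(x)$, and $U$ is Lipschitz.

**Proof** For $t>0$ put $z_i=u_i+tn_i$, so that $P_{K(v_i)}z_i=u_i$. Monotonicity of $P_{K(v_1)}$ and (1.1) give
$$0\le\langle P_{K(v_1)}z_1-P_{K(v_1)}z_2,\Delta z\rangle\le\langle\Delta u,\Delta z\rangle+\tau\|\Delta v\|\|\Delta z\|.$$
Dividing by $t$ and letting $t\to\infty$ proves (3.1).

For fixed $x$ and $v$, the strongly monotone problem $-g(x,u)\in N_{K(v)}(u)$ has a unique solution $u$. By (3.1), the map $v\mapsto u$ is a contraction with constant $\tau L_2/a$. Its fixed point is $U(x)$. Applying (3.1) with $v_i=u_i=U(x_i)$ gives $(a-\tau L_2)\|\Delta U\|\le(1+\tau)L_1\|\Delta x\|$. □

Thus (2.1) reduces to ${}^CD^{\alpha,\rho}_{0^+}x=\Phi(x)$, with the Lipschitz field $\Phi(x)=f(x,U(x))$. It has a unique solution for every $x_0$. Our third condition concerns a set $O\subset H_1$.

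**(A3)** There are $0\le\kappa<1$ and $0<m\le L$ such that, for all pairs of points of $O$,
$$m\|\Delta x\|\le\|\Delta\Phi\|\le L\|\Delta x\|,\qquad\langle\Delta\Phi,\Delta x\rangle\le\kappa\|\Delta\Phi\|\|\Delta x\|.$$

**Lemma 5** Let $\Phi$ satisfy (A3) with $\kappa\le\kappa_\alpha$ on a set $O\ni0$, and let $\Phi(0)=0$. Let $y:\mathbb R\to O$ be bounded and measurable, and put $e=y-k*(y+\Phi(y))$. Then
$$w*\|y\|^2\le C\,w*\|e\|^2\quad\text{on }\mathbb R,$$
where $C$ depends only on $\alpha,m,L$.

**Proof** We may take $\kappa=\kappa_\alpha$. By translation invariance it suffices to prove the inequality at $0$. Since $w\le\chi_R^2\le R^{1+\alpha}w$ for $R\ge1$, it is enough to find $R$ and $C$, depending only on $\alpha,m,L$, such that $\|\chi_Ry\|_2\le C\|\chi_Re\|_2$.

Suppose there are none. Then for each $n$ there are a space, a field and a function as in the statement with $\|\chi_ny\|_2>n\|\chi_ne\|_2$. We suppress the index $n$. Let $\chi$ be the positive multiple of $\chi_n$ with $\|\chi y\|_2=1$, and put
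$$Y=\chi y,\qquad V=\chi\Phi(y),\qquad Z=k*(Y+V),\qquad W=Y+V-Z.$$
Then $m\le\|V\|_2\le L$. Lemmas 1 and 2(ii) give
$$\widehat W=(i\xi)^\alpha\widehat Z,\qquad\|W-V\|_2=\|Y-Z\|_2\to0.$$

Write $\delta_rz=z-z(\cdot-r)$. By (2.3),
$$\delta_rZ=\chi\,\delta_ry+o(1),\qquad\delta_rW=\chi\,\delta_r\Phi(y)+o(1)\qquad\text{in }L^2,$$
uniformly for $r>0$ in bounded sets. Apply (A3) to the points $y(t)$ and $y(t-r)$, multiply by $\chi(t)^2$, and integrate. With the same uniformity we obtain
$$\langle\delta_rW,\delta_rZ\rangle_{L^2}\le\kappa\|\delta_rW\|_2\|\delta_rZ\|_2+o(1),\qquad\|\delta_rW\|_2\le L\|\delta_rZ\|_2+o(1).\tag{3.2}$$

Let $d\mu_n=\pi^{-1}\|\widehat Z(\xi)\|^2d\xi$ on $[0,\infty)$, with associated functions $S_\beta^n$. Plancherel's theorem gives $\mu_n([0,\infty))\to1$ and $\int\xi^{2\alpha}d\mu_n=\|W\|_2^2$, as well as
$$\|\delta_rZ\|_2^2=2S^n_0(r),\qquad\|\delta_rW\|_2^2=2S^n_{2\alpha}(r),\qquad\langle\delta_rW,\delta_rZ\rangle_{L^2}=2\lambda_\alpha S^n_\alpha(r).$$
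Since $1-\cos x\le2x^{2\alpha}$ for $x\ge0$, the second inequality in (3.2) yields $S^n_{2\alpha}(r)\le Cr^{2\alpha}+o(1)$. The mean of $1-\cos r\xi$ over $0<r<r_0$ is at least $1/2$ when $\xi\ge2/r_0$. Hence
$$\limsup_n\int_{\xi\ge2/r_0}\xi^{2\alpha}d\mu_n\le Cr_0^{2\alpha}.$$

The measures $(1+\xi^{2\alpha})\mu_n$ are therefore bounded and tight. A subsequence converges weakly to a measure $(1+\xi^{2\alpha})\mu$. By (3.2), $\mu$ satisfies (2.5) and $S_{2\alpha}\le L^2S_0$. Moreover $\int\xi^{2\alpha}d\mu\ge m^2>0$. This contradicts Lemma 3(i). □

**Theorem 1** Let (A1) and (A2) hold. Let (A3) hold with $\kappa\le\kappa_\alpha$ on a set $O$ containing a zero $x_*$ of $\Phi$. Then every bounded solution with defect that takes its values in $O$ satisfies the stability estimate (2.2) at $x_*$. The constant depends only on $\alpha,m,L$.

**Proof** Translate so that $x_*=0$, and extend $y$ and $h$ by zero to $t<0$. By Lemma 1,
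$$y=k*(y+\Phi(y))+e,\qquad e=\mathbf 1_{t\ge0}\,E_\alpha(-t^\alpha)y(0)+k*h.$$
Put $\psi(t)=\|y(0)\|(1+|t|)^{-\alpha}+\varepsilon(1+|t|)^{-\gamma}$. Lemma 2(i) gives $\|e\|\le C\psi$. Since $2\gamma\le2\alpha<1+\alpha$, Lemmas 5 and 2(i) give
$$w*\|y\|\le C\,(w*\|y\|^2)^{1/2}\le C\psi.$$

Choose $\delta\in(0,1)$ with $(1+L)\int_0^\delta k\le1/4$. We have $k\le Cw$ on $[\delta,\infty)$, and $\psi(t-r)\le2\psi(t)$ for $0\le r\le\delta$. Let $N_T=\sup_{t\le T}\|y(t)\|/\psi(t)$, which is finite. For $t\le T$,
$$\|y(t)\|\le(1+L)(k*\|y\|)(t)+\|e(t)\|\le\tfrac12N_T\psi(t)+C\psi(t).$$
Thus $N_T\le2C$ for every $T$. □

**Theorem 2** Let (A1) and (A2) hold, and let (A3) hold on $O=H_1$ with $\kappa\le\kappa_\alpha$. Then $\Phi$ has exactly one zero $x_*$. Every solution with defect satisfies the stability estimate (2.2) at $x_*$, with a constant depending only on $\alpha,m,L$.

**Proof** Put $\Phi_\theta=\theta\Phi-(1-\theta)\,\mathrm{id}$ for $0\le\theta\le1$. Then
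$$\langle\Delta\Phi_\theta,\Delta x\rangle\le\kappa\|\Delta x\|\big(\theta\|\Delta\Phi\|-(1-\theta)\|\Delta x\|\big)\le\kappa\|\Delta x\|\|\Delta\Phi_\theta\|,$$
$$\|\Delta\Phi_\theta\|^2\ge(1-\kappa)\big(\theta^2\|\Delta\Phi\|^2+(1-\theta)^2\|\Delta x\|^2\big).$$
So every $\Phi_\theta$ satisfies (A3) with the constants $\kappa$, $m'=\min(m,1)\sqrt{(1-\kappa_\alpha)/2}$ and $1+L$.

Suppose that $\Phi_\theta$ is onto and $(1+L)|\theta-\theta'|<m'$. Then the map $x\mapsto\Phi_\theta^{-1}(b+\Phi_\theta x-\Phi_{\theta'}x)$ is a contraction for each $b$, so $\Phi_{\theta'}$ is onto. Starting from $\theta=0$, we find that $\Phi$ is bijective. Translate its zero to the origin, and define $\Phi_\theta$ from the translated field.

Call $\theta$ *good* if every solution with defect for the field $\Phi_\theta$ is bounded. By Lemma 1, $0$ is good. For good $\theta$, the proof of Theorem 1 gives, with $C$ independent of $\theta$,
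$$\sup_{[0,T]}\|y\|\le C\big(\|y(0)\|+\sup_{[0,T]}\|h\|\big).$$
Here we replaced $h$ by $h\mathbf 1_{[0,T]}$, which does not change $y$ on $[0,T]$.

On $[0,T]$, a solution for $\Phi_{\theta'}$ is a solution for $\Phi_\theta$ with an additional defect of norm at most $(1+L)|\theta-\theta'|\|y\|$. If $C(1+L)|\theta-\theta'|\le1/2$, this term can be absorbed, so $\theta'$ is good. After finitely many steps, $1$ is good, and Theorem 1 applies. □

We turn to counterexamples.

**Remark 3** Every Lipschitz field $\Phi$ on $H_1$ arises from a problem (2.1) that has linear $f,g$ and satisfies (A1) and (A2). Take $H_2=H_1\times H_1$ and, for small $\delta>0$,
$$g(x,u)=u-(x,0),\qquad K(u)=H_1\times\{\delta\Phi(u_1)\},\qquad f(x,u)=u_2/\delta.$$
Then $U(x)=(x,\delta\Phi(x))$. It therefore suffices to construct fields.

**Lemma 6** Let $\Phi_0$ be Lipschitz on $\mathbb C^N$, with $\Phi_0(0)=0$, and let it satisfy (A3) with constant $\kappa_0$ on a set $O_0\ni0$. Suppose that a curve $p(t)=(A_je^{i\xi_jt})_j$, with all $A_j,\xi_j>0$, lies in $O_0$ and satisfies
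$$\Phi_0(p(t))=\big((i\xi_j)^\alpha A_je^{i\xi_jt}\big)_j.$$
Then, for each $\kappa\in(\kappa_0,1)$, there are a Lipschitz field $\Phi$ on $\mathbb C^N\times\mathbb R$ and a set $O\ni0$ such that $\Phi(0)=0$, (A3) holds on $O$ with constant $\kappa$, and some bounded solution in $O$ has no limit. If $O_0=\mathbb C^N$, then $O$ is the whole space.

**Proof** Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,1/2]$ and $\zeta=1$ on $[1,\infty)$. Put
$$z=\zeta p,\qquad b_1=z-p,\qquad b_2={}^CD^{\alpha,1}_{0^+}z-\Phi_0(p).$$
Both $b_1$ and $b_2$ are smooth on $[0,\infty)$, and $b_1=0$ on $[1,\infty)$. We have $\Phi_0(p(t))=\Gamma(1-\alpha)^{-1}\int_{-\infty}^t(t-s)^{-\alpha}p'(s)\,ds$, as an improper integral. Integration by parts gives
$$b_2(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^1(t-s)^{-1-\alpha}b_1(s)\,ds,\qquad t>1.$$
Thus $b_i(t)\to0$ as $t\to\infty$, and $\|b_i'(t)\|\le Ck(t)$ for $t>0$.

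The function $\ell(t)=RE_\alpha(-t^\alpha)$ decreases from $R$ to $0$, with $|\ell'|=Rk$. Define $\eta_i$ on $(0,R]$ by $\eta_i(\ell(t))=b_i(t)$. Extend it by $0$ to the left and by a constant to the right. Then $\eta_i$ is $C/R$-Lipschitz. Put
$$\Phi(z,\ell)=\big(\Phi_0(z-\eta_1(\ell))+\eta_2(\ell),\,-\ell\big),\qquad O=\{(z,\ell):z-\eta_1(\ell)\in O_0\}.$$
The curve $(z(t),\ell(t))$ is a bounded solution in $O$, and $z(t)=p(t)$ for $t\ge1$.

The product field $(\Phi_0,-\mathrm{id})$ satisfies (A3) with constant $\kappa_0$ on $O_0\times\mathbb R$. The field $\Phi$ is its composition, on each side, with a $C/R$-Lipschitz perturbation of the identity. Each such map turns a chord by at most $\arcsin(C/R)$. Hence (A3) holds on $O$ with constant $\kappa$ when $R$ is large. □

**Theorem 3** Let $\kappa_\alpha<\kappa<1$. There is a finite-dimensional problem (2.1) that satisfies (A1) and (A2), satisfies (A3) with constant $\kappa$ on a set $O$ containing an equilibrium, and has a bounded solution in $O$ without a limit.

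**Proof** Choose $\kappa_0\in(\kappa_\alpha,\kappa)$, and let $\mu=\sum_jA_j^2\delta_{\xi_j}$ be given by Lemma 3(ii) for $\kappa_0$. Define $p$ as in Lemma 6, and take
$$\Phi_0=\operatorname{diag}((i\xi_j)^\alpha),\qquad O_0=p(\mathbb R)\cup\{0\}.$$
For the points $p(t)$ and $p(t-r)$,
$$\|\Delta p\|^2=2S_0(r),\qquad\|\Delta\Phi_0\|^2=2S_{2\alpha}(r),\qquad\langle\Delta\Phi_0,\Delta p\rangle=2\lambda_\alpha S_\alpha(r).$$
So the angle inequality for these points is (2.5). Averaging (2.5) over $0<r<2\pi$ and using the Cauchy–Schwarz inequality gives it for the points $p(t)$ and $0$. Apply Lemma 6 and Remark 3. □

The set $O$ in this proof has empty interior. We next ask what happens when (A3) holds everywhere.

**Remark 4** Let a real matrix satisfy (A3) on the whole space. Apply (A3) to the real and imaginary parts of an eigenvector and add the results. This shows that every eigenvalue $\lambda$ is nonzero and satisfies $\operatorname{Re}\lambda\le\kappa|\lambda|$. By [6], $\kappa<\lambda_\alpha$ is sufficient for asymptotic stability of linear systems. The rotation through $\pi\alpha/2$ shows that this range is optimal.

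**Theorem 4** In each of the following cases there is a problem (2.1) that satisfies (A1) and (A2), satisfies (A3) on $O=H_1$, has an equilibrium, and has a bounded solution without a limit.

(i) The order $\alpha\in(0,1)$ is arbitrary, $H_1=\mathbb R^7$, and $\kappa<\lambda_\alpha$.

(ii) A number $\eta>0$ is given, $\alpha$ is sufficiently close to $1$, $H_1=\mathbb R^d$ with $d$ depending only on $\eta$, and $\kappa<\eta\lambda_\alpha$.

**Proof** By Lemma 6 and Remark 3, it suffices to construct $\Phi_0$ and $p$ with $O_0$ equal to the whole space.

(i) On $\mathbb C^3$ let $p(t)=(e^{it},e^{2it},e^{3it})$ and $B=\operatorname{diag}((ij)^\alpha)_{j=1}^3$. Write $\tilde z_j=z_j/\max(1,|z_j|)$, and put
$$\Psi(z)=\big(\tilde z_3\overline{\tilde z_2},\ \tilde z_1^{\,2},\ \tilde z_1\tilde z_2\big),\qquad\Phi_0(z)=Bz-\theta(z-\Psi(z)).$$
The map $\Psi$ is Lipschitz and fixes $0$ and every $p(t)$. Its $j$th coordinate does not depend on $z_j$. Therefore $(v,\psi)=(\Delta z,\Delta\Psi)/\|\Delta z\|$ lies in the compact set
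$$\mathcal C=\Big\{(v,\psi):\|v\|=1,\ |\psi_j|\le C\sum_{l\ne j}|v_l|\text{ for all }j\Big\}.$$
On $\mathcal C$ consider
$$J_\theta=\lambda_\alpha\|Bv-\theta(v-\psi)\|-\langle Bv-\theta(v-\psi),v\rangle.$$
By the Cauchy–Schwarz inequality, $J_0\ge0$, with equality only when $v$ has a single nonzero coordinate. At such points $\psi$ is orthogonal to $v$ and $Bv$, so
$$\partial_\theta J_\theta|_{\theta=0}=1-\lambda_\alpha^2>0.$$
By compactness, $\min_{\mathcal C}J_\theta>0$ for all small $\theta>0$. For such $\theta$, the field $\Phi_0$ is bi-Lipschitz and satisfies (A3) with some $\kappa_0<\lambda_\alpha$.

(ii) In this part the constants $C$ are absolute. Fix $N\ge2$. Use complex coordinates $z_n$, $2\le n<2^{N+1}$, grouped into blocks $z^j=(z_n)_{2^j\le n<2^{j+1}}$, $1\le j\le N$. Let $p_n(t)=n^{-3/2}e^{int}$. Then
$$\|p^j(t)\|\asymp2^{-j},\qquad\|p^j(t)-p^j(t-r)\|\asymp\min(|r|,2^{-j})\quad(|r|\le\pi).$$
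Only the last lower bound needs comment. Take $q=\min(2^{j-1},\lfloor\pi/|r|\rfloor)$. Then
$$C^{-1}\min(2^j|r|,1)\le|1-e^{iqr}|\le|1-e^{inr}|+|1-e^{i(n+q)r}|.$$
Squaring and summing over the lower half of the block gives the bound.

It follows that the assignment $p^l(t)\mapsto p^j(t)$, $0\mapsto0$ is well defined and $C\max(1,2^{l-j})$-Lipschitz. By Kirszbraun's theorem it extends, with the same constant, to a map $\psi_{jl}$ on the whole $l$th block space. Put
$$\Psi^j(z)=\frac1{h_j}\sum_{l\ne j}\frac{\psi_{jl}(z^l)}{|j-l|},\qquad h_j=\sum_{l\ne j}\frac1{|j-l|}\ge\log N.$$
Again $\Psi$ fixes $0$ and every $p(t)$. With $\Lambda=\operatorname{diag}(n^\alpha)$, define
$$\Phi_0(z)=i\sin(\pi\alpha/2)\,\Lambda z+\lambda_\alpha\Lambda\Psi(z).$$
This field has the required values on $p$.

For two distinct points put $a_j=\|\Delta z^j\|$ and $b_j=2^ja_j$. The first term of $\Phi_0$ is skew-symmetric, so
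$$\langle\Delta\Phi_0,\Delta z\rangle\le\frac{C\lambda_\alpha}{\log N}\sum_{j<l}\frac{a_jb_l}{l-j}.$$
We claim that the sum is at most $C\|a\|\|b\|$, with Euclidean norms. Choose $j_0$ with $2^{j_0}\le\|b\|/\|a\|<2^{j_0+1}$, and split the sum into three parts.

- The terms with $j\le j_0<l$ contribute at most $\pi\|a\|\|b\|$, by Hilbert's double series inequality.
- For $l\le j_0$, use $b_l\le2^l\|a\|$ and $\sum_{j<l}a_j/(l-j)\le C\|a\|$. These terms contribute at most $C2^{j_0}\|a\|^2$.
- For $j>j_0$, use $a_j\le2^{-j}\|b\|$ and $\sum_{l>j}b_l/(l-j)\le C\|b\|$. These terms contribute at most $C2^{-j_0}\|b\|^2$.

This proves the claim.

For fixed $N$, the Lipschitz constant of $\Phi_0-i\operatorname{diag}(n)$ tends to zero as $\alpha\to1$. Hence $\|\Delta\Phi_0\|\ge\|b\|/2$ for $\alpha$ near $1$. Since $\|a\|=\|\Delta z\|$, condition (A3) holds with $\kappa_0=C\lambda_\alpha/\log N$. It remains to choose $N$ with $C/\log N<\eta$. □

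By Remark 4, every Jacobian matrix of these fields, wherever it exists, has its spectrum in the sector $|\arg\lambda|\ge\arccos\kappa>\pi\alpha/2$. Thus Matignon's condition at every point of differentiability, even with a uniform margin, does not imply global stability.

Finally, we verify (A3) directly from the data when $H_1=H_2$ and
$$f(x,u)=-F(x)-u,\qquad g(x,u)=G(u)-x.\tag{3.3}$$

**Theorem 5** Let $F,G$ be strongly monotone with constants $a_F,a_G$ and Lipschitz with constants $L_F,L_G$. Let $K$ have nonempty closed convex values and satisfy (1.1) with $\tau<\min(a_F/L_F,a_G/L_G)$. Then (A1) and (A2) hold for (3.3), and (A3) holds on $H_1$ with $\kappa=\tau$. In particular, the conclusions of Theorem 2 hold if also $\tau\le\kappa_\alpha$.

**Proof** Conditions (A1) and (A2) are immediate. For $u=U(x)$ we have $n=x-G(u)\in N_{K(u)}(u)$. By (3.1),
$$\langle\Delta x,\Delta u\rangle=\langle\Delta G,\Delta u\rangle+\langle\Delta n,\Delta u\rangle\ge\tau\|\Delta u\|\big(\|\Delta G\|-\|\Delta n\|\big)\ge-\tau\|\Delta u\|\|\Delta x\|.$$
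Since $\|\Delta u\|\le\|\Delta\Phi\|+L_F\|\Delta x\|$, it follows that
$$\langle\Delta\Phi,\Delta x\rangle\le\tau\|\Delta\Phi\|\|\Delta x\|-(a_F-\tau L_F)\|\Delta x\|^2.$$
This gives (A3) with $\kappa=\tau$ and $m=(a_F-\tau L_F)/(1+\tau)$. □

We do not claim that the bound $\tau\le\kappa_\alpha$ is optimal within the special class (3.3).

## 4 An Example

We keep the orders $\alpha=0.8$, $\rho=0.97$ and the map $g(x,u)=u-x$ of the example in [3], but let the constraint move.

**Example 1** Let $d\ge2$, $\nu>0$ and $b\in\mathbb R^d$. Consider
$$\begin{cases}{}^CD^{0.8,\,0.97}_{0^+}x(t)=b-\nu x(t)-u(t),\\ u(t)\in K(u(t)),\quad\langle u(t)-x(t),v-u(t)\rangle\ge0\quad\forall v\in K(u(t)),\end{cases}\tag{4.1}$$
where
$$K(u)=\{v\in\mathbb R^d:0\le v_j\le1+0.1|u_{j-1}|,\ j=1,\dots,d\},\qquad u_0:=u_d.$$
The projection onto $K(u)$ truncates each coordinate, so (1.1) holds with $\tau=0.1$. By (2.4),
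$$\kappa_{0.8}\ge\cos^2(0.4\pi)\sqrt{\Gamma(2.8)\Gamma(1.2)}>0.118.$$
Theorem 5 applies with $F(x)=\nu x-b$ and $G=\mathrm{id}$. So (4.1) has a unique equilibrium $x_*$, and every solution with defect $\|h\|\le\varepsilon$ satisfies
$$\|y(t)-x_*\|\le C\big(\|y(0)-x_*\|(1+t)^{-0.776}+\varepsilon\big),\qquad t\ge0.$$
The constant $C$ depends on $\nu$, but not on $d$ or $b$.

The reduced field need not be dissipative. For $d=2$, in the region $0<x_1<1$, $x_2>2$, we have $U(x)=(x_1,1+0.1x_1)$. A short chord $\Delta x=s(1,-20)$ in this region gives
$$\langle\Delta\Phi,\Delta x\rangle=(1-401\nu)s^2,$$
which is positive for $\nu<1/401$.

## References

1. Pang JS, Stewart DE. Differential variational inequalities. Math Program. 2008; 113: 345–424.
2. Liu ZH, Sofonea M. Differential quasivariational inequalities in contact mechanics. Math Mech Solids. 2019; 24: 845–861.
3. Du J, Lu C, Jiang Y, Xie H. Uniqueness and stability for generalized Caputo fractional differential quasi-variational inequalities. Preprint.
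4. Noor MA, Oettli W. On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche. 1994; 49: 313–331.
5. Nesterov Y, Scrimali L. Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin Dyn Syst. 2011; 31: 1383–1396.
6. Matignon D. Stability results for fractional differential equations with applications to control processing. Computational Engineering in Systems Applications. 1996; 2: 963–968.
7. Cong ND, Doan TS, Siegmund S, Tuan HT. Linearized asymptotic stability for fractional differential equations. arXiv:1512.04989.
8. Cong ND, Tuan HT, Trinh H. On asymptotic properties of solutions to fractional differential equations. arXiv:1810.12520.
9. Gripenberg G. Volterra integro-differential equations with accretive nonlinearity. J Differ Equ. 1985; 60: 57–79.
10. Wang D, Xiao A. Dissipativity and contractivity for fractional-order systems. Nonlinear Dyn. 2015; 80: 287–294.
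11. Tuan HT, Trinh H. Stability of fractional-order nonlinear systems by Lyapunov direct method. arXiv:1712.02921.
12. Chen C, Chen W, Zhao D, Khong SZ, Qiu L. The singular angle of nonlinear systems. arXiv:2109.01629.
13. Zames G, Falb PL. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control. 1968; 6: 89–108.
14. Megretski A, Rantzer A. System analysis via integral quadratic constraints. IEEE Trans Autom Control. 1997; 42: 819–830.
15. Kharitenko A, Scherer CW. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.
16. Kilbas AA, Srivastava HM, Trujillo JJ. Theory and Applications of Fractional Differential Equations. Amsterdam: Elsevier; 2006.
17. Gorenflo R, Kilbas AA, Mainardi F, Rogosin SV. Mittag-Leffler Functions, Related Topics and Applications. Berlin: Springer; 2014.
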